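\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dmin}{\underline{d}}
\newcommand{\dmax}{\overline{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Logarithmic Speed--Precision Law for Passive Delayed Teleoperation Under Bounded Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delayed teleoperator should keep its two robots close together, should not generate energy, and should be easy to move. This paper determines how far the first two requirements restrict the third. Suppose that the robots start at rest, that the teleoperator is passive with no initial energy, and that the position error must not exceed $\epsilon$ for any user and environment torques within given bounds. Then the least time in which a constant push can move the robots a fixed distance is $(1+o(1))\sigma^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$, where $\sigma$ solves an explicit equation in the push, the torque bounds and the delay bounds. Linear closed loops need a time of order at least $\epsilon^{-1/2}$. The logarithmic lower bound holds for every causal deterministic controller, whatever its sensors. An explicit nonlinear controller attains it asymptotically, within any factor greater than one, for Euler--Lagrange robots with time-varying delays. This controller needs synchronized clocks and known bounds on the delays, torques and dynamics, but no force sensor and no model beyond gravity compensation. Its drag does not depend on $\epsilon$. For equal delay bounds, positive initial energy, known dynamics and measured forces, the paper also finds the optimal travel time for a general input-to-state gain, up to a number of delays that is independent of the distance.
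\end{abstract}

\section{Introduction}

A bilateral teleoperator acts as a tool that is held at one site and works at another. Ideally the tool is rigid, light and passive. Passivity matters because the user and the environment are unknown: it secures stability with passive terminations and, in several settings, is also necessary for it~\cite{Khong}. Communication delay puts these goals in conflict, and the resulting trade-off between stability and transparency has long guided teleoperator design~\cite{Lawrence}.

The trade-off is well understood for particular architectures. Scattering and wave-based control make the channel passive~\cite{Anderson,Niemeyer}, but a channel with one-way delay $d$ and stiffness $K$ displays the inertia $Kd^2$~\cite{Niemeyer,Hirche}. Damping injection~\cite{LeeSpong,Nuno} needs damping of order $Kd$. Optimal designs have been derived within the class of linear controllers~\cite{Kristalny}. In the wave-based and damping injection designs, a tighter coupling makes the tool harder to move.

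Energy monitoring tries to avoid this cost by intervening only when necessary. Time-domain passivity control~\cite{Ryu}, passive set-position modulation~\cite{LeeHuang} and energy tanks~\cite{Franken,Minelli} modify a nominal command when energy runs short. They enforce passivity, but the modification can itself degrade position tracking.

Input-to-state stability (ISS)~\cite{Sontag} addresses tracking directly. Yang, Constantinescu and Shi~\cite{Yang} treat the user and environment torques as bounded inputs and use state-dependent gains to confine the position error to a prescribed set. They do not require passivity, and their stronger coupling comes with stronger damping. Wang~\cite{Wang} studies a qualitative notion of manipulability under delay. These works lead to a basic question. If the error must stay within a prescribed bound, how easy to move can a passive teleoperator be, and how much can nonlinear control gain over linear control?

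This paper answers the question with mobility measured by the time that a constant push needs to move the robots from rest through a given distance. It has three results.
\begin{itemize}
\item Theorem~\ref{th1} bounds from below the energy that two brakes can draw from any delayed teleoperator with a given input-to-state gain. For a passive teleoperator with no initial energy and precision $\epsilon$ under bounded torques, the travel time is therefore at least $\sigma^{-1}\ln(1/\epsilon)-O(1)$. It is at least of order $\epsilon^{-1/2}$ if the closed loop is linear.
\item Theorem~\ref{th2} attains the logarithmic bound asymptotically, within any factor greater than one. The controller uses synchronized clocks, position and velocity measurements, and known bounds on the delays, torques and dynamics. It is passive for all inputs. For inputs within the torque bounds, it has precision $\epsilon$ and satisfies an exponential input-to-state estimate from rest.
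\item Theorem~\ref{th3} gives the optimal travel time for a general gain, up to a bounded number of delays. It assumes equal delay bounds, positive initial energy, synchronized clocks, known dynamics and force measurements.
\end{itemize}
To the author's knowledge, no sharp trade-off between precision and mobility over all nonlinear passive controllers has been published.

The formulation of~\cite{Yang} and the tanks of~\cite{Franken} are the closest earlier work. The lower bound combines available storage~\cite{Willems} with an indistinguishability argument of the kind used in distributed computing~\cite{Lundelius}. The controller borrows local lag from replicated simulation~\cite{Mauve}, advance reservation from escrow transactions~\cite{ONeil}, and a saturated coupling in the spirit of~\cite{Kikuuwe}. Its new element is a tank, replicated at both sites, that pays the worst-case energy cost of each motion in advance and later recovers the unused part.

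\section{Preliminaries}

\subsection{System Dynamics}

The gravity-compensated master and slave, indexed by $i=m,s$, have $n$ joints and obey:
\begin{equation}\label{dyn}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+f_i.
\end{equation}
Here $\tau_i$ is the control torque, $f_m$ is the user torque and $f_s$ is the environment torque. The index $j$ denotes the site other than $i$. The matrices $M_i$ and $C_i$ are smooth and have the usual properties of revolute arms.
\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is symmetric and $0\prec\lambda_1I\preceq M_i\preceq\lambda_2I$.
\item $\dot M_i-2C_i$ is skew-symmetric.
\item $\|C_i(q,x)y\|\le c\|x\|\|y\|$ for all $q,x,y$.
\end{enumerate}
The following assumptions describe the operating conditions.
\begin{enumerate}[label=A.\arabic*]
\item The delay from site $i$ to site $j$ varies in $[0,d_i]$, with $d_i>0$. Write $\dmin=\min_id_i$ and $\dmax=\max_id_i$.
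\item At $t=0$ the robots are at rest at $q_m=q_s=0$. Signals vanish at negative times.
\item The sites share a clock and exchange time-stamped histories. Hence, at time $t$, both know the signals of site $i$ up to time $t-d_i$.
\end{enumerate}
Only the constructions need A.3. The lower bounds hold with or without it.

An \emph{input} is a measurable, locally bounded pair $f=(f_m,f_s)$. Let $\|f_i\|_t=\esssup_{[0,t]}\|f_i\|$. Given $F_m,F_s>0$, the input is \emph{rated} if $\|f_i\|\le F_i$ almost everywhere for $i=m,s$. Write $F=F_m+F_s$, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The work done on robot $i$ is:
\[
W_i(t)=\int_0^tf_i\tr\dot q_i\,d\theta.
\]

\subsection{Input-to-State Gain, Passivity and Travel Time}

\begin{enumerate}[label=D.\arabic*]
\item A controller is \emph{admissible} if every input and delay profile produce a unique $C^1$ motion on $[0,\infty)$, and if it respects the delays. The latter means that, when the delays equal their bounds, $q_i$ on $[0,t]$ is determined by $f_i$ on $[0,t]$ and $f_j$ on $[0,t-d_j]$.
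\item Let $\gamma:[0,\infty)^2\to[0,\infty]$ be nondecreasing in each argument. A controller has \emph{gain} $\gamma$ if, for all inputs, delays and times:
\[
\|q_m(t)-q_s(t)\|\le\gamma(\|f_m\|_t,\|f_s\|_t).
\]
It has \emph{precision} $\epsilon>0$ if it has the gain that equals $\epsilon$ on $[0,F_m]\times[0,F_s]$ and $\infty$ elsewhere.
\item A controller is \emph{passive with initial energy} $E_0\ge0$ if $W_m(t)+W_s(t)\ge-E_0$ for all inputs, delays and times.
\item A \emph{push} of size $g>0$ is the input $f_m\equiv g\nn$, $f_s\equiv0$, where $\nn$ is a unit vector. Let $x_i=\nn\tr q_i$ and $x=(x_m+x_s)/2$. The \emph{travel time} $T(D)$ is the supremum, over the delay profiles, of the first time at which $x=D>0$.
\end{enumerate}

D.1 allows nonlinear, time-varying, switched and infinite-dimensional controllers, with force sensors, predictors and exact models. Every ISS teleoperator has a finite gain in the sense of D.2.

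\section{Main Result}

This section first proves a limit that applies to all controllers. It then attains the limit for rated inputs and for general gains.

\subsection{The Energy Cost of Precision}

Let the delays equal their bounds, and fix an input $f$ and a time $t\ge0$. Choose $a_i>0$ with $a_i\ge\|f_i\|_t$, and set:
\begin{gather*}
z_i=\|q_j(t)-q_i(t-d_i)\|,\\
\gamma_m=\gamma(a_m,\|f_s\|_t),\qquad \gamma_s=\gamma(\|f_m\|_t,a_s).
\end{gather*}
The net energy supply that both sites can know at time $t$ is:
\begin{equation}\label{L}
L(t)=E_0+W_m(t-d_m)+W_s(t-d_s).
\end{equation}

\begin{theorem}\label{th1}
Let an admissible controller have gain $\gamma$, and let $\eta>0$. For both $i$ simultaneously, $f_i$ can be replaced on $[(t-d_i)^+,t]$ by a torque of norm at most $a_i$ that never supplies power and that absorbs at least the energy $a_i(z_i-\gamma_i)^+-\eta$. If the controller is also passive with initial energy $E_0$, then:
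\begin{equation}\label{main}
a_m(z_m-\gamma_m)^++a_s(z_s-\gamma_s)^+\le L(t).
\end{equation}
\end{theorem}

\begin{proof}
First modify only $f_m$, and mark the modified signals by a prime. Fix $\eta'>0$ and let $t_0=(t-d_m)^+$. At time $t_k$, let $v_k=\dot q_m'(t_k)$. Apply $f_m'=-a_mv_k/\|v_k\|$ if $\|v_k\|>\eta'$, and $f'_m=0$ otherwise. Hold this torque until the first time $t_{k+1}$ at which $\|\dot q_m'-v_k\|=\eta'$.

Causality makes this recursion well defined. The times $t_k$ cannot accumulate in $[0,t]$. Otherwise the input built so far, extended by zero, would produce a discontinuous velocity. On each holding interval:
\[
-f_m'^{\,\mathsf T}\dot q_m'\ge a_m(\|\dot q_m'\|-2\eta')^+.
\]

The input $f_m$ is unchanged before $t-d_m$. By D.1, $q_m'(t-d_m)=q_m(t-d_m)$ and $q_s'(t)=q_s(t)$. By D.2, $\|q_m'(t)-q_s(t)\|\le\gamma_m$. The master therefore travels at least $(z_m-\gamma_m)^+$ while it is braked. The brake absorbs at least $a_m(z_m-\gamma_m)^+-2\eta'a_md_m$.

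Construct $f_s'$ in the same way, starting again from the original input. Now apply $f_m'$ and $f_s'$ together. Since $f_s'=f_s$ before $t-d_s$, the master moves on $[0,t]$ exactly as it did when it alone was braked. The same holds for the slave. Both brakes thus absorb the energies found above, and a small $\eta'$ gives the first claim.

For this input, $E_0+W_m'(t)+W_s'(t)$ equals $L(t)$ minus the absorbed energy. Apply D.3 and let $\eta\to0$.
\end{proof}

\begin{remark}
The first claim does not assume passivity. A precise teleoperator must keep each robot moving against a brake for one delay, because the other robot cannot yet know that it should stop. Passivity adds that the user must have supplied this energy beforehand.
\end{remark}

For $0<g\le F_m$, let $\sigma>0$ be the unique root of:
\begin{equation}\label{char}
(F_m+g)e^{-\sigma d_m}+F_se^{-\sigma d_s}=F.
\end{equation}
If $d_m=d_s=d$, then $\sigma=d^{-1}\ln(1+g/F)$.

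\begin{corollary}\label{co1}
Let an admissible controller have precision $\epsilon$ and be passive with initial energy $E_0$. For a push of size $g\le F_m$:
\begin{equation}\label{lower}
T(D)\ge\frac1\sigma\ln\left(1+\frac{gD}{E_0+3F\epsilon}\right)-\dmax.
\end{equation}
If, moreover, the closed-loop map from inputs to motions is linear, possibly time-varying, then:
\begin{equation}\label{lowerlin}
T(D)\ge d_m\left(\sqrt{D/(2\epsilon)}-2\right).
\end{equation}
\end{corollary}

\begin{proof}
Since $|x_i-x|\le\epsilon/2$, it follows that $z_i\ge x(t)-x(t-d_i)-\epsilon$ and $L(t)\le E_0+gx(t-d_m)+g\epsilon/2$. Let $x_0=(E_0+3F\epsilon)/g$ and $\tilde x=x+x_0$. Inequality~\eqref{main} with $a_i=F_i$ gives:
\[
F\tilde x(t)\le(F_m+g)\tilde x(t-d_m)+F_s\tilde x(t-d_s).
\]
By~\eqref{char}, $x_0e^{\sigma(t+\dmax)}$ satisfies this relation with equality. It dominates $\tilde x$ on $[-\dmax,0]$. Induction in steps of length $\dmin$ extends the domination to all $t\ge0$, which proves~\eqref{lower}.

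If the closed loop is linear, scaling the input shows that it is passive with $E_0=0$ and has the gain $\epsilon\max_i(a_i/F_i)$. Then $0\le L(t)=gx_m(t-d_m)$. Taking $a_m=\max\{g,\sqrt{LF_m/\epsilon}\}$ in~\eqref{main} gives $z_m\le\epsilon+2\sqrt{\epsilon L/F_m}$. Because $x_m(t)\le x_m(t-d_m)+z_m+\epsilon$ and $g\le F_m$:
\[
\sqrt{x_m(t)}\le\sqrt{x_m(t-d_m)}+\sqrt{2\epsilon}.
\]
Hence $x(t)\le2\epsilon\lceil t/d_m\rceil^2+\epsilon/2$, which implies~\eqref{lowerlin}.
\end{proof}

\subsection{Optimal Teleoperation Under Rated Inputs}

Both sites compute the same reference $r$, with velocity $w=\dot r$. Choose constants $\bar F_i>F_i$ and $h,b,\delta>0$, and let $\bar F=\bar F_m+\bar F_s$. Couple each robot to the reference by:
\begin{equation}\label{local}
\begin{gathered}
e_i=q_i-r,\qquad s_i=\dot e_i+e_i/h,\\
\tau_i=-p_i,\qquad p_i=\phi_i(s_i),\qquad
\phi_i(y)=\frac{\bar F_i\,y}{\max\{\|y\|,\delta\}}.
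\end{gathered}
\end{equation}
The map $\phi_i$ is Lipschitz with constant $\bar F_i/\delta$. It is the gradient of a convex function $H_i\ge0$ with $H_i(0)=0$, and so it is monotone.

The reference and a tank level $R$ evolve by:
\begin{equation}\label{common}
\begin{aligned}
u&=\big[p_m(t-d_m)+p_s(t-d_s)\big]/b,\\
v&=u\min\big\{1,\,R/(\bar Fh\|u\|)\big\},\\
h\dot w&=v-w,\qquad h\dot\omega=\|v\|-\omega,\\
\dot R&=P_m(t-d_m)+P_s(t-d_s)-\bar F\|v\|.
\end{aligned}
\end{equation}
Here $v=0$ when $u=0$. Initially $R=E_0$, and $r$, $w$ and $\omega$ vanish. The refunds $P_i$ are:
\begin{equation}\label{refund}
P_i=p_i\tr w+\bar F_i\omega+Q_i,\qquad
Q_i=\dot e_i\tr\big[p_i-\phi_i(e_i/h)\big].
\end{equation}
Site $i$ transmits $p_i$ and $P_i$. By A.3, both sites can integrate~\eqref{common}, and the closed loop does not depend on the actual delays.

\begin{remark}
The requested velocity is $u$ and the granted velocity is $v$. Each granted unit of path is charged $\bar F$, the most that the two couplings could spend on it. The refunds return the unused part of the charge, together with the work that the robots did on the couplings. At zero initial energy, the dissipation $Q_m$ caused by the first small deflection of the master starts the motion.
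\end{remark}

Given $\eta\in(0,1)$ and $\epsilon>0$, select:
\begin{equation}\label{param}
\begin{gathered}
\nu=\min\left\{\frac{\eta\dmin}{20\dmax},\frac{F_s}{F_m}\right\},\qquad
\bar F_i=(1+\nu)F_i,\\
h=\nu\dmin,\qquad\Lambda=\sqrt{\lambda_2/\lambda_1},\qquad
\delta=\frac{\epsilon}{2\Lambda h}.
\end{gathered}
\end{equation}
With $\kappa=1/(2\dmax)$, define the fading-memory norms:
\[
|y|_t=\esssup_{0\le\theta\le t}e^{-\kappa(t-\theta)}\|y(\theta)\|,\qquad
|f|_t=\max_i|f_i|_t.
\]

\begin{theorem}\label{th2}
Assume P.1--P.3 and A.1--A.3, and fix $\eta\in(0,1)$. There exist $b,\epsilon_0,N>0$, depending only on $\eta,F_i,d_i,\lambda_1,\lambda_2$ and $c$, such that the following hold for all $\epsilon\in(0,\epsilon_0]$ and $E_0\ge0$.
\begin{enumerate}[label=\alph*)]
\item The controller~\eqref{local}--\eqref{param} is admissible and passive with initial energy $E_0$. Its torques satisfy $\|\tau_i\|\le(1+\eta)F_i$.
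\item It has precision $\epsilon$. For every rated input:
\begin{equation}\label{iss}
\|q_m(t)-q_s(t)\|\le N\epsilon|f|_t,\qquad\|\dot q_i(t)\|\le N|f|_t.
\end{equation}
\item For every push of size $g\le F_m$, there is a $T_0$ independent of $\epsilon$, $E_0$ and $D$ such that:
\begin{equation}\label{upper}
T(D)\le\frac1{1-\eta}\left(\frac1\sigma\ln^+\frac1{E_0+F\epsilon}+\frac{bD}g\right)+T_0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar v=\bar F/b$. Below, $N$ denotes constants that may change between occurrences and depend only on the data listed in the theorem. First $b$ is chosen large and then $\epsilon_0$ small, so that in particular $\delta\le\bar v\le1$.

\emph{Step 1: passivity.} The filters in~\eqref{common} give $\|w\|\le\omega\le\bar v$. Monotonicity gives $Q_i\ge0$, and hence $P_i\ge0$. Therefore $\dot R\ge-R/h$ and $R\ge0$. The vector $v$ is the projection of $u$ onto a ball of radius $R/(\bar Fh)$, so the right-hand sides are locally Lipschitz. Bounded control torques and locally bounded inputs exclude finite escape. The method of steps now gives admissibility.

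Define:
\[
\ell(t)=\int_0^t\|v\|\,d\theta,\qquad
\Omega(t)=\int_0^t\omega\,d\theta=\ell(t)-h\omega(t).
\]
By P.2 and~\eqref{refund}:
\[
f_i\tr\dot q_i=\frac{d}{dt}\Big[\tfrac12\dot q_i\tr M_i\dot q_i+hH_i(e_i/h)\Big]+P_i-\bar F_i\omega.
\]
Since $P_i\ge0$ and $\Omega\le\ell$, integration yields:
\[
W_m(t)+W_s(t)\ge\sum_i\int_0^{t-d_i}P_i\,d\theta-\bar F\ell(t)=R(t)-E_0.
\]
This proves a), with no restriction on the input.

\emph{Step 2: precision.} From now on the input is rated. Substituting $\dot q_i=s_i+w-e_i/h$ in~\eqref{dyn} gives:
\begin{equation}\label{err}
\begin{gathered}
M_i\dot s_i+C_is_i=f_i-p_i+\xi_i,\\
\xi_i=-M_i(v-w-\dot e_i)/h-C_i(w-e_i/h).
\end{gathered}
\end{equation}
Also, $\dot e_i=-e_i/h+s_i$ implies $\|e_i(t)\|\le h\sup_{[0,t]}\|s_i\|$. As long as $\|s_i\|\le2\Lambda\delta$, both $\|\dot q_i\|$ and $\|\xi_i\|$ are thus at most $N\bar v$.

Choose $b$ so that $N\bar v<\nu F_i$ for both $i$. For $\delta\le\|s_i\|\le2\Lambda\delta$:
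\[
\frac d{dt}\Big(\tfrac12s_i\tr M_is_i\Big)\le(F_i+N\bar v-\bar F_i)\|s_i\|<0.
\]
Hence $s_i\tr M_is_i\le\lambda_2\delta^2$ and $\|s_i\|\le\Lambda\delta$ at all times. It follows that $\|e_i\|\le\Lambda h\delta=\epsilon/2$.

\emph{Step 3: fading memory.} Let $\alpha=\nu\min_iF_i/(2\Lambda)$. If $\|y\|\le\Lambda\delta$ and $\|y^*\|\le\delta F_i/\bar F_i$, then:
\begin{equation}\label{mono}
(y-y^*)\tr\big[\phi_i(y)-\phi_i(y^*)\big]\ge\frac\alpha\delta\|y-y^*\|^2.
\end{equation}
Indeed, at least the fraction $(1-F_i/\bar F_i)/(2\Lambda)$ of the segment from $y^*$ to $y$ lies in the ball of radius $\delta$. There $\phi_i$ is multiplication by $\bar F_i/\delta$, and on the rest of the segment it is monotone.

Take a constant $f^*$ with $\|f^*\|\le F_i$, and let $s^*=\delta f^*/\bar F_i$, so that $\phi_i(s^*)=f^*$. Differentiate $[(s_i-s^*)\tr M_i(s_i-s^*)]^{1/2}$ along~\eqref{err}, and use P.2 and~\eqref{mono}. With $\varrho=\alpha/(\lambda_2\delta)$, the comparison lemma gives:
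\begin{multline}\label{star}
\|s_i(t)-s^*\|\le\Lambda e^{-\varrho t}\|s^*\|\\
+\frac1{\lambda_1}\int_0^te^{-\varrho(t-\theta)}\|f_i-f^*+\xi_i-C_is^*\|\,d\theta.
\end{multline}

Take $f^*=0$, and $\epsilon_0$ so small that $\varrho\ge2\kappa$. Since $\kappa\le1/(2h)$, $e^{\kappa d_i}\le2$ and $\|\dot q_i\|\le N$:
\begin{gather*}
|s_i|_t\le N\delta(|f_i|_t+|\xi_i|_t),\qquad|p_i|_t\le\bar F_i|s_i|_t/\delta,\\
|e_i|_t\le2h|s_i|_t,\qquad|w|_t\le2|v|_t\le4(|p_m|_t+|p_s|_t)/b,\\
|\xi_i|_t\le N(|v|_t+|s_i|_t).
\end{gather*}
Together these give $\max_i|\xi_i|_t\le N\bar v(|f|_t+\max_i|\xi_i|_t)$. For large $b$, therefore:
\begin{equation}\label{small}
|\xi_i|_t\le N\bar v|f|_t,\qquad|s_i|_t\le N\delta|f|_t.
\end{equation}
The bounds on $e_i$ and $w$ now give~\eqref{iss}, which proves b).

\emph{Step 4: the start of a push.} For a push, $|f|_t=g$. Apply~\eqref{star} with $f^*=f_i$ and $s^*=s_i^*:=\delta f_i/\bar F_i$. By~\eqref{small}, the integral term is at most $N\delta\bar vg$. Let $t_1=\varrho^{-1}\ln(2\Lambda/\nu)$, which is proportional to $\delta$. For large $b$:
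\begin{equation}\label{force}
\|s_i-s_i^*\|\le\nu\delta g/\bar F_i,\qquad\|p_i-f_i\|\le\nu g.
\end{equation}
These bounds hold at all times for $i=s$, and for $t\ge t_1$ for $i=m$.

By~\eqref{small}, $\|e_m(t)\|\le N\delta gt$. So there is a $t_0>0$, independent of $\delta$, $g$ and $E_0$, such that $\|e_m\|/h\le\|s_m^*\|/4$ on $[0,t_0]$. Reduce $\epsilon_0$ so that $t_1\le\min\{t_0/2,\dmin\}$. On $[t_1,t_0]$, \eqref{force} gives $\|\dot e_m\|\ge\|s_m^*\|/2$. Then~\eqref{mono}, with $y^*=e_m/h$, yields:
\begin{equation}\label{seed}
\int_0^{t_0}Q_m\,d\theta\ge c_1\delta g^2,
\end{equation}
where $c_1>0$ depends only on the listed data.

The signals $u,v,w,\omega,p_s$ and $P_s$ vanish on $[0,d_m]$. On $[0,t_1]$, $P_m=Q_m\le N\delta g^2$. Thus $R\le E_0+N\delta g^2t_1$ on $[0,d_m+t_1]$, and:
\[
\ell_1:=\ell(d_m+t_1)\le t_1(E_0+N\delta g^2t_1)/(\bar Fh).
\]
Reducing $\epsilon_0$ once more ensures:
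\begin{equation}\label{loss}
2g\ell_1\le(E_0+c_1\delta g^2)/2.
\end{equation}

For $t\ge d_m+t_1$, \eqref{force} gives $\|bu-g\nn\|\le2\nu g$. Therefore:
\[
\|u\|\ge v_1:=(1-2\nu)g/b,\qquad\nn\tr v\ge(1-4\nu)\|v\|.
\]
It follows that $\nn\tr\int_0^tv\,d\theta\ge(1-4\nu)\ell(t)-2\ell_1$ at all times. Since $h\dot r+r=\int_0^tv\,d\theta$ and $h\dot\Omega+\Omega=\ell$:
\begin{equation}\label{progress}
\nn\tr r\ge(1-4\nu)\Omega-2\ell_1.
\end{equation}

\emph{Step 5: exponential growth.} Because $w=0$ before $t_1$, \eqref{force} implies at all times:
\[
P_m\ge g\nn\tr w+(\bar F_m-\nu g)\omega+Q_m,\qquad
P_s\ge(\bar F_s-\nu g)\omega.
\]
Define the positive constants:
\begin{gather*}
\beta_m=\frac{\bar F_m+(1-5\nu)g}{\bar F},\qquad\beta_s=\frac{\bar F_s-\nu g}{\bar F},\\
Y=\min\left\{\frac{E_0+c_1\delta g^2}{2\bar F},\,hv_1\right\}.
\end{gather*}
Integrate the tank equation and use~\eqref{seed}--\eqref{progress}. Since $h\dot\ell=\min\{h\|u\|,R/\bar F\}$, the result for $t\ge t_2:=d_m+t_0$ is:
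\begin{equation}\label{coop}
\begin{aligned}
h\dot\ell&\ge\min\Big\{hv_1,\;Y+\sum_i\beta_i\Omega(t-d_i)-\ell\Big\},\\
h\dot\Omega&=\ell-\Omega.
\end{aligned}
\end{equation}

Let $\mu=(1-\eta)\sigma$. The choice~\eqref{param} guarantees:
\begin{equation}\label{rate}
\sum_i\beta_ie^{-\mu d_i}\ge(1+\mu h)^2.
\end{equation}
To verify this, consider the convex function:
\[
\chi(\theta)=(F_m+g)e^{-\theta d_m}+F_se^{-\theta d_s}-F.
\]
Its tangents at $\sigma$ and at $0$ give $\chi(\mu)\ge\eta\sigma F\dmin$ and $g\le2F\dmax\sigma$. Also, \eqref{char} gives $\sigma\dmin\le\ln2$, so $\mu h\le\nu$. Consequently:
\begin{align*}
\bar F\Big[\sum_i\beta_i&e^{-\mu d_i}-(1+\mu h)^2\Big]\\
&\ge\chi(\mu)-\nu F\mu\dmax-6\nu g-3\bar F\mu h\\
&\ge\sigma F(\eta\dmin-19\nu\dmax)\ge0.
\end{align*}

By~\eqref{coop}, $h\dot\ell\ge Y-\ell$. So $\ell\ge Y/2$ after time $t_2+h$, and $\Omega\ge Y/4$ after time $t_2+2h$. Let $t_3=t_2+2h+\dmax$. Define $y=Y/4$ for $t\le t_3$, and $\dot y=\min\{\mu y,v_1\}$ for $t>t_3$.

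Then $y(t-d_i)\ge e^{-\mu d_i}y(t)$. By~\eqref{rate}, the pair $(y,\,y/(1+\mu h))$ is a subsolution of~\eqref{coop}. It lies below $(\ell,\Omega)$ on $[t_3-\dmax,t_3]$. On successive intervals of length $\dmin$, scalar comparison applied first to $\ell$ and then to $\Omega$ preserves this order. Thus~\eqref{progress} gives, for $t\ge t_3$:
\[
x\ge\frac{1-4\nu}{1+\nu}\,y-2\ell_1-\frac\epsilon2.
\]

The function $y$ grows at the constant rate $v_1$ after time $t_3+\mu^{-1}\ln^+(4v_1/(\mu Y))$. Moreover, $Y\ge c_2\min\{E_0+F\epsilon,1\}$, where $c_2>0$ is independent of $\epsilon$ and $E_0$. Finally, $\ell_1\le\bar vt_1$ and $(1-4\nu)(1-2\nu)/(1+\nu)\ge1-\eta$. These facts give~\eqref{upper}.
\end{proof}

\begin{corollary}\label{co2}
Assume P.1--P.3 and A.1--A.3. Fix $D>0$ and a push of size $g\le F_m$. Let $T^*$ be the infimum of $T(D)$ over all admissible controllers that have precision $\epsilon$ and are passive with initial energy $E_0$. As $E_0+F\epsilon\to0$:
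\[
T^*=\frac{1+o(1)}\sigma\,\ln\frac1{E_0+F\epsilon}.
\]
\end{corollary}

\begin{proof}
Divide~\eqref{lower} and~\eqref{upper} by the logarithm, pass to the limit, and then let $\eta\to0$.
\end{proof}

\subsection{Optimal Teleoperation With a General Gain}

Now let $d_m=d_s=d$. Let the gain depend only on $a=\max\{a_m,a_s\}$, and write it as $\gamma(a)$. For a push of size $g$ with $0<\gamma(g)<\infty$, define:
\begin{equation}\label{rho}
\begin{gathered}
\rho(E)=\inf_{a\ge g}\left[\gamma(a)+\frac E{2a}\right],\qquad E\ge0,\\
y_0=0,\qquad y_{k+1}=y_k+\rho(gy_k).
\end{gathered}
\end{equation}
Let $J(D)$ be the least $k$ with $y_k\ge D$. For $E_0>0$, let $k_0$ be the least integer $k\ge0$ with $(3/2)^kE_0\ge2g\gamma(g)$, and let $k_1=J(E_0/g+\gamma(g)/2)$. Neither $k_0$ nor $k_1$ depends on $D$ or $d$.

\begin{theorem}\label{th3}
Assume A.1--A.3, $d_m=d_s=d$, $E_0>0$ and $0<\gamma(g)<\infty$. Suppose that the dynamics~\eqref{dyn} are known, each site measures its $f_i$, and the control torques are unlimited. Let $T^*$ be the infimum of $T(D)$ over all admissible controllers that have gain $\gamma$ and are passive with initial energy $E_0$. Then:
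\begin{equation}\label{general}
J(D)-k_1-1\le T^*/d\le J(D)+k_0+1.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Since $z_m+z_s\ge2[x(t)-x(t-d)]$, inequality~\eqref{main} with $a_m=a_s=a$ gives $x(t)-x(t-d)\le\rho(L(t))$. Let $\tilde x=x+E_0/g+\gamma(g)/2$. Then $0\le L(t)\le g\tilde x(t-d)$, and so:
\[
\tilde x(t)\le\tilde x(t-d)+\rho\big(g\tilde x(t-d)\big).
\]
By induction, $\tilde x(t)\le y_{k_1+\lceil t/d\rceil}$. This proves the left inequality in~\eqref{general}.

\emph{Construction.} Let $\zeta(E)=\min\{E/(2g),\rho(E)\}$. This function is nondecreasing and Lipschitz with constant $1/(2g)$. Fix $V>0$ and $0<\eta\le\min\{\gamma(g)/2,E_0/(5g)\}$. Let $u(t)$ be the projection of $V[f_m(t-d)+f_s(t-d)]/g$ onto the ball of radius $V$.

Each site reports its work $W_i$ and its progress $\ell_i$, which is defined below. Both sites compute:
\begin{gather*}
B(t)=\max_{\substack{0\le\theta\le t\\L(\theta)\ge4g\eta}}\Big[\min_i\ell_i(\theta-d)+\zeta(L(\theta))-2\eta\Big],\\
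\ell(t)=\min\Big\{\int_0^t\|u\|,\ \inf_{0\le\theta\le t}\Big[B(\theta)+\int_\theta^t\|u\|\Big]\Big\}.
\end{gather*}
The function $B$ is nonnegative and nondecreasing. Hence $\ell\le B$ and $0\le\dot\ell\le\|u\|$. Also, for $t_1\le t_2$:
\begin{equation}\label{reflect}
\ell(t_2)\ge\min\Big\{B(t_1),\ \ell(t_1)+\int_{t_1}^{t_2}\|u\|\Big\}.
\end{equation}
Let $\dot r=\dot\ell\,u/\|u\|$, with $\dot r=0$ when $u=0$. Then $r=\Gamma(\ell)$ for a curve $\Gamma$ parametrized by arc length.

Locally, let $G_i(t)=\max\{g,\|f_i\|_t\}$. Set the allowed lag $o_i$ to $0$ if $G_i=g$, and to $\gamma(G_i)-\eta$ otherwise. Define:
\[
\ell_i(t)=\sup_{0\le\theta\le t}[\ell(\theta)-o_i(\theta)],\qquad\hat q_i=\Gamma(\ell_i).
\]
Since $o_i$ is nondecreasing, $0\le\dot\ell_i\le V$ and $\ell-o_i\le\ell_i\le\ell$. Use the model and the measured $f_i$ to impose:
\begin{equation}\label{servo}
\ddot q_i=\frac{2VG_i}{g\eta}\big(\dot{\hat q}_i-\dot q_i\big).
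\end{equation}
The common signals use only data up to time $t-d$. The method of steps therefore gives admissibility.

\emph{Gain.} Equation~\eqref{servo} implies $\|\dot q_i\|\le V$ and:
\[
q_i-\hat q_i=-\frac{g\eta}{2V}\int_0^t\frac{\ddot q_i}{G_i}\,d\theta.
\]
Because $1/G_i$ is nonincreasing, the second mean value theorem, applied in each fixed direction, gives $\|q_i-\hat q_i\|\le\eta/2$.

Let $a=\max_i\|f_i\|_t$. If $a\le g$, the two robots obey the same equation and $q_m=q_s$. Otherwise $|\ell_m-\ell_s|\le\max_io_i\le\gamma(a)-\eta$. In both cases, $\|q_m-q_s\|\le\gamma(a)$.

\emph{Passivity.} Fix $t$. Since $\ell(t)\le B(t)$, there is a $\theta\le t$ with $E:=L(\theta)\ge4g\eta$ such that, for both $i$ and for $t_1=(\theta-d)^+$:
\[
\ell(t)-\ell_i(t_1)\le\zeta(E)-2\eta.
\]
The definitions of $\zeta$ and $o_i$ then imply, for all $t'\in[0,t]$:
\begin{equation}\label{budget}
G_i(t')\big[\ell(t')-o_i(t')-\ell_i(t_1)\big]\le E/2-g\eta.
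\end{equation}

Suppose that $\ell_i(t)>\ell_i(t_1)$, and let $t^*$ be the first time at which $\ell_i$ reaches $\ell_i(t)$. A maximizing sequence in the definition of $\ell_i(t^*)$ tends to $t^*$, and $G_i$ is left-continuous. Passing to the limit in~\eqref{budget} gives:
\[
\int_{t_1}^tG_i\dot\ell_i\le G_i(t^*)\big[\ell_i(t^*)-\ell_i(t_1)\big]\le E/2-g\eta.
\]
If $\ell_i(t)=\ell_i(t_1)$, the integral is zero and obeys the same final bound.

Let $\dot\omega_i=2VG_i(\dot\ell_i-\omega_i)/(g\eta)$ with $\omega_i(0)=0$. Then $\|\dot q_i\|\le\omega_i\le V$. Since $\|f_i\|\le G_i$ almost everywhere:
\[
W_i(t_1)-W_i(t)\le\int_{t_1}^tG_i\omega_i\le\int_{t_1}^tG_i\dot\ell_i+\frac{g\eta}2\le\frac E2.
\]
Summing over $i$ gives $E_0+W_m(t)+W_s(t)\ge L(\theta)-E=0$.

\emph{Travel time.} During the push, $\ell_i=\ell$, $r=\ell\nn$, and $u=V\nn$ for $t\ge d$. Moreover, $L(t+d)\ge E_0+g\ell(t)-g\eta/2\ge4g\eta$. Hence:
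\[
B(t+d)\ge\ell(t)+\zeta\big(E_0+g\ell(t)\big)-3\eta.
\]
Define $X_0=0$ and $X_{k+1}=X_k+\zeta(E_0+gX_k)$. By~\eqref{reflect} and induction on $k$, the lower limit of $\ell(k(d+V^{-1/2}))$ as $\eta\to0$ and $V\to\infty$ is at least $X_k$. Thus $T^*\le kd$ whenever $X_k>D$.

While $E_0+gX_k<2g\gamma(g)$, this quantity grows by the factor $3/2$ at each step. So $E_0+gX_{k_0}\ge2g\gamma(g)$. Since $\zeta(E+2g\gamma(g))\ge\rho(E)$ for $E\ge0$, induction gives $X_{k_0+k}-X_{k_0}\ge y_k$. Taking $k=J(D)+1$ completes the proof.
\end{proof}

\subsection{Discussion}

Theorem~\ref{th3} shows that mobility depends on what the controller promises for large torques, including torques that never occur. Recursion~\eqref{rho} gives the following travel times as $D\to\infty$.
\begin{itemize}
\item If the error must stay below $\epsilon$ for all torques, then $\rho=\epsilon$ and $T^*\sim dD/\epsilon$.
\item If $\gamma(a)$ is proportional to $a^p$ with $p>0$, then $T^*$ is of order $D^{1/(1+p)}$. For $\gamma(a)=a/K$, $T^*\sim d\sqrt{2KD/g}$. This is the travel time of a free mass $Kd^2$, the inertia of a wave channel~\cite{Niemeyer}.
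\item If precision $\epsilon$ is required only for rated inputs, with $g\le F_m=F_s$, then $\rho(E)=\epsilon+E/F$ and $T^*\sim d\ln D/\ln(1+g/F)$.
\end{itemize}
A linear closed loop that is precise for rated inputs automatically has a linear gain at every torque level. It must therefore hold enough energy to resist arbitrarily strong brakes. The saturation in~\eqref{local} removes this obligation, which explains the gap between~\eqref{lowerlin} and~\eqref{upper}.

The controller of Theorem~\ref{th2} also reflects force. Whenever $R\ge\bar F^2h/b$, the tank does not restrict the motion, and:
\[
bh\ddot r+b\dot r=p_m(t-d_m)+p_s(t-d_s).
\]
The reference then moves as a tool whose mass $bh$ and drag $b$ are independent of $\epsilon$. At any rest state with $R>0$, $f_m+f_s=0$. The tool responds to the user with the lag $d_m$. This lag is unavoidable up to a displacement $\epsilon$, because the slave cannot respond sooner.

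Some timing information is necessary for the logarithmic law, as the shifting argument of~\cite{Lundelius} shows. Consider a time-invariant controller without clocks, whose two halves remain at rest until they are excited. Apply a rated push, first with the forward and backward delays $(0,\dmin)$ and then with $(\dmin,0)$. The second execution is the first with the history of the slave delayed by $\dmin$. Precision $\epsilon$ in both gives $\|q_s(t)-q_s(t-\dmin)\|\le2\epsilon$, and hence $T(D)\ge\dmin(D/(2\epsilon)-2)$. This applies to standard damping injection and to the controller of~\cite{Yang}, whatever gains give them precision $\epsilon$.

The constructions have limitations. Both assume exact clocks and identical copies of the common computation. The estimates~\eqref{iss} hold from rest and for rated inputs, so they are not a global ISS statement. The drag $b$ obtained in the proof is conservative and grows as $\eta\to0$, which makes Corollary~\ref{co2} an asymptotic result. The controller of Theorem~\ref{th3} is tuned to $g$ and $D$, and it does not forget past overloads. It establishes sharpness for the requirements D.2 and D.3 only.

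\section{Conclusions}

This paper has shown that a bound on the position error forces any delayed teleoperator to deliver a definite amount of energy when it is braked. For passive teleoperators that start at rest and face bounded torques, this yields a lower bound on the travel time that is logarithmic in the inverse precision. With synchronized clocks, a controller based on a replicated, prepaid tank attains the bound asymptotically within any factor greater than one, whereas linear closed loops need a time that grows at least as the square root of the inverse precision. With equal delay bounds, positive initial energy, known dynamics and force measurements, the same inequality determines the optimal travel time for a general input-to-state gain up to a bounded number of delays.

Two questions remain open: the optimal law under a given clock error, and whether the bound of Theorem~\ref{th3} can be attained by controllers that are also globally ISS.

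\begin{thebibliography}{19}

\bibitem{Khong} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2017.

\bibitem{Lawrence} D. A. Lawrence, ``Stability and transparency in bilateral teleoperation,'' \emph{IEEE Trans. Robot. Autom.}, vol. 9, no. 5, 1993.

\bibitem{Anderson} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol. 34, no. 5, 1989.

\bibitem{Niemeyer} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol. 16, no. 1, 1991.

\bibitem{Hirche} S. Hirche, A. Bauer, and M. Buss, ``Transparency of haptic telepresence systems with constant time delay,'' in \emph{Proc. IEEE Conf. Control Appl.}, 2005.

\bibitem{LeeSpong} D. Lee and M. W. Spong, ``Passive bilateral teleoperation with constant time delay,'' \emph{IEEE Trans. Robot.}, vol. 22, no. 2, 2006.

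\bibitem{Nuno} E. Nu\~no, L. Basa\~nez, R. Ortega, and M. W. Spong, ``Position tracking for non-linear teleoperators with variable time delay,'' \emph{Int. J. Robot. Res.}, vol. 28, no. 7, 2009.

\bibitem{Kristalny} M. Kristalny and J. H. Cho, ``On the decentralized $H^2$ optimal control of bilateral teleoperation systems with time delays,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2012.

\bibitem{Ryu} J.-H. Ryu, J. Artigas, and C. Preusche, ``A passive bilateral control scheme for a teleoperator with time-varying communication delay,'' \emph{Mechatronics}, vol. 20, no. 7, 2010.

\bibitem{LeeHuang} D. Lee and K. Huang, ``Passive-set-position-modulation framework for interactive robotic systems,'' \emph{IEEE Trans. Robot.}, vol. 26, no. 2, 2010.

\bibitem{Franken} M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, ``Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency,'' \emph{IEEE Trans. Robot.}, vol. 27, no. 4, 2011.

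\bibitem{Minelli} M. Minelli, N. Piccinelli, F. Falezza, F. Ferraguti, R. Muradore, and C. Secchi, ``Two-layer-based multiarms bilateral teleoperation architecture,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 31, no. 3, 2023.

\bibitem{Sontag} E. D. Sontag, ``Input to state stability: Basic concepts and results,'' in \emph{Nonlinear and Optimal Control Theory}. Springer, 2008.

\bibitem{Yang} Y. Yang, D. Constantinescu, and Y. Shi, ``Dynamic interconnection and damping injection for input-to-state stable bilateral teleoperation,'' arXiv:1902.05500, 2019. Journal version: \emph{IEEE Trans. Ind. Electron.}, doi:10.1109/TIE.2019.2907448.

\bibitem{Wang} H. Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.

\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.

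\bibitem{Lundelius} J. Lundelius and N. Lynch, ``An upper and lower bound for clock synchronization,'' \emph{Inf. Control}, vol. 62, 1984.

\bibitem{Mauve} M. Mauve, J. Vogel, V. Hilt, and W. Effelsberg, ``Local-lag and timewarp: Providing consistency for replicated continuous applications,'' \emph{IEEE Trans. Multimedia}, vol. 6, no. 1, 2004.

\bibitem{ONeil} P. E. O'Neil, ``The escrow transactional method,'' \emph{ACM Trans. Database Syst.}, vol. 11, no. 4, 1986.

\bibitem{Kikuuwe} R. Kikuuwe, S. Yasukouchi, H. Fujimoto, and M. Yamamoto, ``Proxy-based sliding mode control: A safer extension of PID position control,'' \emph{IEEE Trans. Robot.}, vol. 26, no. 4, 2010.

\end{thebibliography}

\end{document}
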